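# Approximating p-Mean Welfare in MORL via Switching Between Pre-Trained Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio of pre-trained policies can serve a non-linear utility revealed at deployment if the agent switches among its members. Chouaki et al. propose to follow, at each step, the member that would be best if kept until the end, and show that this is never worse than any single member. We ask what fraction of the optimum this rule secures when switching is free and some schedule of members is asymptotically optimal. For $p$-mean welfare over $m$ objectives, the answer has a phase transition at Nash welfare. The worst-case fraction is $\Theta(m^{1-1/p})$ for $0<p<1$. It is $\exp(-(\tfrac12+o(1))\ln^2 m)$ for $p=0$. For every fixed $p<0$ it is doubly exponentially small, namely $\exp(-2^{(1+o(1))m})$. These losses occur in deterministic one-state problems whose portfolio is exactly the convex coverage set. We then determine the best fraction available to any rule with the same information and the same guarantee against single members. It is $\Theta(m^{p-1})$, $\Theta(\ln m/m)$ and $\Theta(1/m)$ respectively, and we give a rule that attains it.

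## 1 Introduction

Many sequential decisions affect several parties, and the way their interests should be balanced is often settled only after training. Multi-objective reinforcement learning (MORL) handles this by preparing a portfolio of policies, usually one for each linear weighting of the objectives [Roijers *et al.*, 2013]. The fairness criteria applied at deployment, such as Nash welfare, are not linear, and every member of the portfolio may score poorly on them.

Chouaki *et al.* [2026] therefore combine members by switching. Their rule for the expected scalarised return (ESR) scores each member by the expected utility of following it for all the remaining time. It executes the best one for a step and then scores them again. We call this the *commitment rule*. It needs only the members' return distributions, and in every environment it does at least as well as every member.

That guarantee leaves open how close the rule comes to the optimum. Chouaki *et al.* exhibit unbounded additive gaps for general utilities, including gaps that no switching policy can close. We isolate the loss caused by the rule itself: the utility is concave, the horizon is long, and switching costs nothing. Our contributions are as follows.

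- We determine the worst-case approximation ratio of the commitment rule for $p$-mean welfare, for every real $p<1$.
- We determine the best ratio among all *safe* rules, meaning those that use the same information and never fall below a member.
- We give a safe rule attaining that ratio. The superpolynomial losses of the commitment rule are therefore avoidable.

| Welfare | Commitment rule | Best safe rule |
|---|---|---|
| $0<p<1$ | $\Theta(m^{1-1/p})$ | $\Theta(m^{p-1})$ |
| $p=0$ (Nash) | $\exp(-(\frac12+o(1))\ln^2m)$ | $\Theta(\ln m/m)$ |
| $p<0$ | $\exp(-2^{(1+o(1))m})$ | $\Theta(1/m)$ |

Throughout, $p$ is fixed, $m\to\infty$, and implicit constants may depend on $p$.

## 2 Background and Related Work

### 2.1 MO-MDPs and Portfolios

A multi-objective Markov decision process (MO-MDP) has vector rewards, which we take to be bounded and to lie in $[0,\infty)^m$. For a utility $u$ and a random return $G$, the ESR is $\mathbb E[u(G)]$ and the scalarised expected return (SER) is $u(\mathbb E[G])$.

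The *convex coverage set* (CCS) consists of the deterministic stationary policies that are optimal for some non-negative linear weighting. A *portfolio* is a finite set of deterministic stationary policies. It is *complete* if it contains an optimal policy for every such weighting.

The *commit value* of a member at a given step is the expected utility of the total return, given the history, if that member is followed from then on.

### 2.2 p-Mean Welfare

For real $p<1$, the $p$-mean welfare is

$$u(x)=\Big(\frac1m\sum_j x_j^p\Big)^{1/p}\quad(p\ne0),\qquad u(x)=\Big(\prod_j x_j\Big)^{1/m}\quad(p=0),$$

extended continuously to $[0,\infty)^m$. It is monotone, concave and positively homogeneous. It lies between the smallest coordinate and the arithmetic mean. We also write

$$\varphi(a)=\frac{(1+a)^p-1}{p}\quad(p\neq0),\qquad \varphi(a)=\ln(1+a)\quad(p=0).$$

This function is increasing and strictly concave, with $\varphi(0)=0$ and $\varphi(a)\le a$.

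### 2.3 Related Work

**Rollout and policy switching.** The commitment rule is related to rollout [Bertsekas *et al.*, 1997], policy switching [Chang *et al.*, 2004] and generalised policy improvement [Barreto *et al.*, 2017]. Their basic guarantee is improvement over the base policies. Bertazzi [2012] studies worst-case ratios of rollout for knapsack, and Hansson and Wahlberg [2026] bound its additive loss in terms of value-approximation error. We know of no earlier tight ratio for the commitment rule under a non-linear welfare function.

**Welfare in MORL.** Peng *et al.* [2025] approximate the ESR optimum by dynamic programming with a model, in time exponential in $m$. Kim *et al.* [2025] build portfolios containing a near-optimal member for every $p$-mean. In our setting the portfolio is given and only the switching rule is chosen.

**Scheduling and safety.** Gradient scheduling is asymptotically optimal for smooth concave utilities [Stolyar, 2005], and we borrow the fluid-limit method from that literature. The one-episode SER rule of Chouaki *et al.* (their Definition 9) is similarly myopic and is not the rule analysed here. Our safe rule uses the budget idea of conservative bandits [Wu *et al.*, 2016].

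## 3 The Commitment Rule

Let $V$ be a finite set of vectors, which we identify with the members, and let $\mathrm{OPT}(V)=\max_{x\in\operatorname{conv}V}u(x)$.

**Definition 1** (Commitment rule). *A run of length $N$ starts at $x_0=0$ and, for $n=0,\dots,N-1$, sets*

$$v^{(n)}\in\arg\max_{v\in V}\,u\big(x_n+(1-n/N)\,v\big),\qquad x_{n+1}=x_n+v^{(n)}/N .$$

*A run is $\eta$-approximate if each choice comes within $\eta$ of the maximum.*

The definition has two readings.

- **Intra-episode.** In the undiscounted one-state MO-MDP with horizon $N$ and reward vectors $V$, it is the ESR rule of Chouaki *et al.* (their Definition 15).
- **Inter-episode.** In an arbitrary MO-MDP, let $V$ hold the members' expected returns. It is then the strategy of projecting each member over all remaining episodes, described in their Section 4.1. For a complete portfolio, $\mathrm{OPT}(V)$ is the optimal SER.

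**Assumption 2.** *Every member has strictly positive coordinates.*

Without this assumption all scores could be zero when $p\le0$, and tie-breaking alone would decide the run.

**Definition 3** (Approximation ratio). *The ratio $\rho_p(m)$ is the infimum of $\liminf_{N\to\infty}u(x_N)/\mathrm{OPT}(V)$ over finite $V\subset(0,\infty)^m$ and all ways of breaking ties.*

We study long runs through their limits. A *fluid path* is a function $x(t)=\int_0^t\sum_v\lambda_v(t')v\,dt'$ on $[0,1]$. Here $\lambda(t)$ is a measurable probability vector supported, for almost every $t$, on the maximisers of $u(x(t)+(1-t)v)$. We call these maximisers *active*.

**Lemma 4** (Fluid limit). *Let $V\subset[0,\infty)^m$ be finite and $\varepsilon>0$. If $\eta$ is small enough and $N$ is large enough, every $\eta$-approximate run ends within $\varepsilon$ of the endpoint of a fluid path.*

One extra objective turns any bad set of vectors into a CCS.

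**Lemma 5** (Lifting). *Let $V\subset[0,\infty)^{m-1}$ be finite and contain a strictly positive vector. Suppose every fluid path satisfies $u(x(1))\le\rho\,\mathrm{OPT}(V)$. For each $\varepsilon>0$ there is a one-state MO-MDP with $m$ objectives and positive rewards such that:*

1. *every action is the unique optimum for some positive linear weighting;*
2. *every sufficiently long run has ratio at most $\rho+\varepsilon$ if $p\ne0$, and at most $\rho^{1-1/m}+\varepsilon$ if $p=0$.*

Appendices A.1 and A.2 prove the two lemmas.

## 4 The Approximation Ratio of the Commitment Rule

All upper bounds on $\rho_p(m)$ below pass through Lemma 5. They therefore hold for a portfolio that equals the CCS and offers every action, however ties are broken.

### 4.1 Positive Exponents

**Theorem 6.** *For $0<p<1$, $\rho_p(m)=\Theta(m^{1-1/p})$.*

The best single member already secures $m^{1-1/p}$. In the worst case, switching by this rule adds only a constant factor. Appendix A.3 contains the proof.

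### 4.2 Nash Welfare

**Theorem 7.** $\ \ln(1/\rho_0(m))=(\tfrac12+o(1))\ln^2m$.

For Nash welfare, no single member secures any positive fraction of the optimum, so this guarantee is entirely due to switching. The loss arises because a commit value credits one member at a time. A member that gives a little to many objectives can outscore each of several specialists whose mixture is far better. A cascade of progressively narrower members then uses up almost all of the horizon. Appendix A.4 contains the proof.

### 4.3 Negative Exponents

**Theorem 8.** *For every fixed $p<0$,*

$$2^{\,m-O(\log^2m)}\ \le\ \ln\frac1{\rho_p(m)}\ \le\ O(2^m\log m).$$

For $p<0$, the commit value is governed by the objectives that are currently worst off. A member can help those objectives while leaving a new set behind, which only the next member covers. The rule can be led through nearly $2^m$ sets in this way, losing a share of its remaining time at each. The matching guarantee holds because each set of objectives can delay the rule only by a limited amount. Appendix A.5 contains the proof.

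**Remark.** The three guarantees also hold in an arbitrary MO-MDP if the rule is applied between episodes using realised returns and true commit values. The criterion is then the expected utility of the mean return. By the law of large numbers and Doob's maximal inequality, such a run is $\eta$-approximate, with realised mean close to $x_N$, with probability tending to one. Lemma 4 gives the claim for $p\le0$. For $p>0$, only domination of each member is needed.

## 5 The Best Ratio of a Safe Rule

An agent that knows switching to be free can simply execute an optimal mixture. The commitment rule is useful because it needs no such knowledge. We now ask how much loss this protection requires, working with undiscounted episodes of $N$ steps.

**Definition 9** (Safe rule). *A rule selects a member at each step, possibly at random. It may use $u$, $N$, the history, and the members' distributions of remaining return at the states visited. It is* safe *if, in every MO-MDP, its ESR is at least that of every member. Its* ratio *is defined as in Definition 3, using expected utility on one-state instances.*

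The commitment rule is safe [Chouaki *et al.*, 2026, Corollary 17]. To define a better rule, put $c_p=2^{-|1-1/p|}$ for $p\neq0$, $c_0=1$, and

$$r_m=\frac{\varphi(2c_pm)}{10m}\le\frac15 .$$

**Definition 10** (Patient rule). *Let $V$ hold the members' expected returns from the initial state, divided by $N$. Start with a member of largest commit value, whose vector we call $y$. If $V$ satisfies Assumption 2 and $u(y)\le r_m\mathrm{OPT}(V)$, adopt the following plan, rounded to whole steps. Otherwise never switch.*

1. *Follow $y$ for a fraction $1-2r_m$ of the episode.*
2. *Follow a maximiser $v\in V$ of $u(y+r_mv)$ for a fraction $r_m$.*
3. *Divide the rest among the members in the proportions of an optimal mixture.*

*Keep a balance, initially zero. At each switch, add the new member's commit value and subtract the old member's. If a planned switch would make the balance negative, keep the current member to the end instead.*

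**Theorem 11** (Price of safety). *The patient rule is safe and has ratio at least $r_m$. Every safe rule has ratio $O(\varphi(m)/m)$. The best safe ratio is therefore $\Theta(\varphi(m)/m)$.*

This gives the last column of the table. The patient rule waits until one switch earns a surplus, which then pays for the later switches. Appendix A.6 contains the proof.

## 6 Conclusion and Future Work

The loss of the commitment rule is polynomial above Nash welfare, quasi-polynomial at it, and doubly exponential below it. Safety itself costs only a factor $O(m)$ for every fixed $p$.

These are worst-case results for long horizons. The hard instances have many members and rewards of very different sizes, and ratios for small portfolios or bounded reward ranges remain open. Our intra-episode approximation guarantees assume free switching, although the patient rule is safe in every MO-MDP. Extending those guarantees to costly switching is a natural next step.

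## References

[Barreto *et al.*, 2017] A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. In *NeurIPS*, 2017.

[Bertazzi, 2012] L. Bertazzi. Minimum and worst-case performance ratios of rollout algorithms. *Journal of Optimization Theory and Applications*, 152, 2012.

[Bertsekas *et al.*, 1997] D. Bertsekas, J. Tsitsiklis, and C. Wu. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 3, 1997.

[Chang *et al.*, 2004] H. S. Chang, R. Givan, and E. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.

[Chouaki *et al.*, 2026] F. Chouaki, A. Beynier, N. Maudet, and P. Viappiani. Optimising non-linear utilities in MORL via mixtures of pre-trained policies. Manuscript.

[Hansson and Wahlberg, 2026] A. Hansson and B. Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

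[Kautz and Singleton, 1964] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

[Kim *et al.*, 2025] C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe, and S. Gupta. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. In *ICML*, 2025.

[Nijenhuis and Wilf, 1978] A. Nijenhuis and H. Wilf. *Combinatorial Algorithms*. Academic Press, second edition, 1978.

[Peng *et al.*, 2025] N. Peng, M. Tian, and B. Fain. Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return. In *AAMAS*, 2025.

[Roijers *et al.*, 2013] D. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *Journal of Artificial Intelligence Research*, 48, 2013.

[Stolyar, 2005] A. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Operations Research*, 53, 2005.

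[Wu *et al.*, 2016] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

## A Proofs

Along a fluid path we write

$$r=1-t,\qquad s=-\ln r,\qquad \xi=x/r,\qquad a_j=v_j/\xi_j .$$

The symbol $\mathsf E$ denotes averaging over $v$ with weights $\lambda_v$. By homogeneity, active members maximise $u(\xi+v)$. Almost everywhere,

$$\frac{d\xi_j}{ds}=\xi_j\,(1+\mathsf E a_j).\tag{1}$$

In A.3–A.5, hard instances are built in dimension $m$ and then lifted by Lemma 5. The extra objective does not affect the stated asymptotics.

### A.1 Proof of Lemma 4

Suppose the claim fails along runs with $\eta_k\to0$ and $N_k\to\infty$. Let $\lambda^k_v(t)$ indicate that $v$ is chosen at step $\lfloor N_kt\rfloor$. Along a subsequence, $\lambda^k$ converges weakly in $L^2[0,1]$ to a probability-valued function $\lambda$. The interpolated runs are uniformly Lipschitz, so they converge uniformly to the corresponding path $x$.

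The function

$$\Delta_v(t)=\max_{v'}u(x(t)+rv')-u(x(t)+rv)$$

is continuous and non-negative. Uniform continuity of $u$ on bounded sets gives $\int\lambda_v^k\Delta_v\le\eta_k+o(1)$. Thus $\int\lambda_v\Delta_v=0$ for every $v$, and $x$ is a fluid path. This is a contradiction. ∎

### A.2 Proof of Lemma 5

Fix $\zeta>0$. For small $\eta>0$, use the positive reward vectors

$$\tilde v=\big(v+\eta\mathbf 1,\ \zeta-\eta\|v+\mathbf 1\|_2^2\big),\qquad v\in V.$$

Under the weights $(2\eta(v_0+\mathbf 1),1)$, the value of $\tilde v$ is a constant minus $\eta\|v-v_0\|_2^2$. This proves the first claim.

Write $u(x,\zeta)=H(u(x))$, where $H$ is strictly increasing and concave. The fluid paths of $V\times\{\zeta\}$ are exactly the paths $(x(t),\zeta t)$ with $x$ a fluid path of $V$. Their ratios are at most $H(\rho\,\mathrm{OPT})/H(\mathrm{OPT})$. This quotient equals $\rho^{1-1/m}$ for $p=0$. It tends to $\rho$ as $\zeta\to0$ for $p>0$, and as $\zeta\to\infty$ for $p<0$.

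Fix $\zeta$ accordingly. As $\eta\to0$, runs on the lifted vectors are $o(1)$-approximate runs on $V\times\{\zeta\}$, uniformly in $N$. Lemma 4 and continuity give the second claim. ∎

### A.3 Proof of Theorem 6

**Guarantee.** Keeping a member leaves its commit value unchanged, so the largest commit value never decreases. Hence $u(x_N)\ge\max_vu(v)$. Some member has arithmetic mean at least $\mathrm{OPT}(V)$. For that member,

$$u(v)\ge m^{-1/p}\sum_jv_j\ge m^{1-1/p}\mathrm{OPT}(V).$$

**A cascade for $0\le p<1$.** Choose integers $m=k_0>\dots>k_n\ge1$ and positive numbers $b_0,\dots,b_{n-1}$ such that $k_i\varphi(b_i)$ strictly decreases. Define $\hat b_i>b_i$ and heights $h_i$ by

$$k_{i+1}\varphi(\hat b_i)=k_i\varphi(b_i),\qquad h_0=1,\qquad h_{i+1}=h_i\hat b_i/b_i .$$

Level $i$ consists of all vectors $h_i\mathbf 1_S$ with $|S|=k_i$. Put $\alpha_i=k_i/m$. We claim that every fluid path satisfies

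$$u(x(1))=\prod_{i<n}\frac{1+\alpha_{i+1}\hat b_i}{1+\alpha_ib_i},\qquad\text{while}\qquad \mathrm{OPT}\ge\frac1m\prod_{i<n}\frac{1+\hat b_i}{1+b_i}.\tag{2}$$

The second bound follows by averaging level $n$, since $\hat b_i/b_i\ge(1+\hat b_i)/(1+b_i)$.

For the first, suppose $x_j<x_l$. By strict concavity, an active support containing $l$ also contains $j$. Therefore $|x_j-x_l|$ never increases, and the path stays on the diagonal. We treat $x$ and $\xi$ as scalars. Levels are then ranked by $k_i\varphi(h_i/\xi)$.

The quantity

$$\frac{\varphi(a)}{a\varphi'(a)}=\int_0^1\Big(\frac{1+a}{1+\tau a}\Big)^{1-p}d\tau$$

strictly increases in $a$. It follows that $\varphi(h_{i+1}/\xi)/\varphi(h_i/\xi)$ strictly increases in $\xi$. So level $i+1$ overtakes level $i$ exactly once, at $\xi=h_i/b_i$.

These thresholds increase with $i$, because the choice of the $b_i$ gives $\hat b_i>b_{i+1}$. As $\xi$ increases from $0$ to $\infty$, the levels are therefore used in order.

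During level $i$, the quantity $Y_i=x+r\alpha_ih_i$ is constant. At the next switch, $Y_i=x(1+\alpha_ib_i)$ and $Y_{i+1}=x(1+\alpha_{i+1}\hat b_i)$. Since $Y_0=1$ and $Y_n=x(1)$, this proves (2).

**Parameters for $p>0$.** Take $k_i=\lfloor m/2^i\rfloor$, ending at $k_n=1$, so that $\kappa_i=k_i/k_{i+1}\in[2,3]$. Put $A_i=(m/k_i)^{p/2}\ge2^{ip/2}$ and define $b_i$ by $(1+b_i)^p=1+A_i$.

Then $k_i\varphi(b_i)=k_iA_i/p$ decreases, and $(1+\hat b_i)^p=1+\kappa_iA_i$. Consequently

$$\alpha_{i+1}\hat b_i\le4^{1/p}2^{-i/2},\qquad \frac{1+\hat b_i}{1+b_i}\ge\Big(\frac{\kappa_i}{1+2^{-ip/2}}\Big)^{1/p}.$$

Since $\prod_i\kappa_i=m$, (2) gives $u(x(1))=O(1)$ and $\mathrm{OPT}=\Omega(m^{1/p-1})$. ∎

### A.4 Proof of Theorem 7

**Hard instance.** Fix $\delta\in(0,1)$. Use the cascade with every size $k=m,m-1,\dots,k_*$, where $k_*=\lceil2/\delta\rceil$. At a level of size $k>k_*$, set

$$1+b=(em/k)^{1-\delta},\qquad\text{so that}\qquad 1+\hat b=(1+b)^{k/(k-1)}\le(em/k)^{1-\delta/2}.$$

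This is allowed because $k\ln(em/k)$ increases on $[1,m]$. By (2),

$$\ln(m\,\mathrm{OPT})\ge(1-\delta)\sum_{k=k_*+1}^m\frac{\ln(em/k)}{k-1}\ge\frac{1-\delta}2\ln^2\frac m{k_*+1}.$$

Each factor of $u(x(1))$ in (2) is at most $1+\frac km(\hat b-b)$. Also $\hat b-b\le(1+\hat b)\ln(em/k)/(k-1)$. Hence

$$\ln u(x(1))\le\frac2m\sum_{k=1}^m\Big(\frac{em}k\Big)^{1-\delta/2}\ln\frac{em}k\le2\int_0^1\Big(\frac ey\Big)^{1-\delta/2}\ln\frac ey\,dy.$$

The integral is finite and independent of $m$. Since $\delta$ is arbitrary, $\ln(1/\rho_0(m))\ge(\frac12-o(1))\ln^2m$.

**Guarantee.** Take a fluid path of positive members. For $s>0$ define

$$g_v(s)=\frac1m\sum_j\ln(1+a_j),\qquad g=\max_vg_v .$$

The active members are those with $g_v=g$. All these functions are locally Lipschitz. Wherever they are differentiable, $g'=g_v'$ for each active $v$, since $g-g_v$ has a minimum there.

Put $c_j=\mathsf Ea_j$ and $d_j=\mathsf E[a_j/(1+a_j)]$. Averaging over active members and using (1), we get almost everywhere

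$$g=\frac1m\sum_j\mathsf E\ln(1+a_j),\qquad -g'=\frac1m\sum_j(1+c_j)d_j.\tag{3}$$

The inequality $\ln(1+a)\le a/\sqrt{1+a}$ and Cauchy–Schwarz give $\mathsf E\ln(1+a_j)\le\sqrt{c_jd_j}$. Thus $g^2\le-g'$, which implies $g(s)\le1/s$.

We next need a sharper bound for small $g$. For all $a\ge0$ and $\tau>0$,

$$\ln(1+a)=\frac{\ln(1+a)}{1+a}+\frac a{1+a}\ln(1+a)\le\frac a{1+a}\ln\tau+\frac a\tau .$$

Here we used $\ln(1+a)\le a$ in the first term, and $\ln(1+a)\le\ln\tau+(1+a)/\tau-1$ in the second. Taking $\tau=e^\Lambda(1+c_j)$ with $\Lambda\ge1$ gives

$$\mathsf E\ln(1+a_j)\le\big(\Lambda+\ln(1+c_j)\big)d_j+e^{-\Lambda}\le\Lambda(1+c_j)d_j+e^{-\Lambda}.$$

By (3), $g\le-\Lambda g'+e^{-\Lambda}$.

Fix $0<\delta\le1/e$. For $s\ge1$ choose $\Lambda(s)=\ln(1/(\delta g(s)))$, which is at least $1$. The last inequality becomes $\Lambda\Lambda'\ge1-\delta$. It follows that $g(s_*)\le1/m$ at

$$s_*=1+\frac{\ln^2(m/\delta)}{2(1-\delta)}.$$

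At that time every member satisfies $\sum_j\ln(1+a_j)\le1$, so $v\le2\xi$ coordinatewise. Hence $x(1)\ge\frac12e^{-s_*}v$ for all $v\in\operatorname{conv}V$. Lemma 4 gives $\rho_0(m)\ge\frac12e^{-s_*}$, and $\delta$ is arbitrary. ∎

### A.5 Proof of Theorem 8

Put $q=-p$ and $M=m^{1/q}$. We use the bounds

$$\min_jy_j\le u(y)\le M\min_jy_j.\tag{4}$$

**Guarantee.** Take a fluid path of positive members and define

$$F(\xi)=\sum_j\xi_j^{-q},\qquad w_j=\frac{\xi_j^{-q}}{F(\xi)},\qquad z=-\frac1q\ln F(\xi).$$

Active members minimise $F(\xi+v)$, and $\xi_j\ge e^z$ for every $j$. The *speed* of a member is $\sigma=\sum_jw_j(1+a_j)\ge1$. By (1), $dz/ds=\mathsf E\sigma$.

Call $s$ *settled* if, at some smallest coordinate $j$ of $\xi$, every member has $(1+a_j)^q<2$. At a settled time, (4) gives

$$\mathrm{OPT}\le M\max_vv_j\le(2m)^{1/q}e^s\,u(x(1)).$$

It therefore suffices to show that the unsettled values of $s$ have measure $O(2^m\log m)$.

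Let $s$ be unsettled and $v$ active. A smallest coordinate has weight at least $1/m$, so some member reduces $F$ by a fraction at least $1/(2m)$. The same must hold for $v$. With $\kappa=1/(2m^2)$, some coordinate $i$ therefore satisfies

$$w_i\big(1-(1+a_i)^{-q}\big)\ge\kappa .$$

This implies $w_i\ge\kappa$, $qa_i\ge\kappa$ and $1+a_i\le\sigma/\kappa$.

Choose the integer $k\ge1$ with $2^{k-1}\le\sigma<2^k$, and put

$$\delta_k=\kappa^{1+q}2^{-kq},\qquad S=\{j:qa_j\ge\delta_k/2\}.$$

We call $(k,S)$ the *type* of the pair $(s,v)$. Coordinate $i$ belongs to $S$ and satisfies $w_i(1+a_i)^{-q}\ge\delta_k$. Using $(1+a)^{-q}\ge1-qa$ outside $S$, we obtain

$$\frac{F(\xi+v)}{F(\xi)}\ge\sum_{j\notin S}w_j+\frac{\delta_k}2.$$

Let $(s',v')$ be a later pair of the same type. Then $v'_j\ge\delta_ke^{z(s')}/(2q)$ for $j\in S$. Evaluating $v'$ at the earlier time $s$ gives

$$\frac{F(\xi+v')}{F(\xi)}\le\sum_{j\notin S}w_j+m\Big(\frac{2q}{\delta_k}\Big)^qe^{-q(z(s')-z(s))}.$$

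Since $v$ is active at $s$, the two bounds imply $z(s')-z(s)\le C(k+\ln m)$, where $C$ depends only on $q$.

All pairs of one type thus lie in an interval on which $z$ rises by at most $C(k+\ln m)$. Each has speed at least $2^{k-1}$. Their measure under $\lambda_v\,ds$ is therefore at most $2^{1-k}C(k+\ln m)$. Summing over $k$ and the $2^m$ sets $S$ bounds the measure of unsettled times by $O(2^m\log m)$. Lemma 4 transfers the resulting guarantee to long runs.

**Hard instance, step 1: the sets.** For large $m$ we construct $K_0,\dots,K_n\subset[m]$ with $n=2^{m-O(\log^2m)}$. Writing $K_{-1}=[m]$ and $C_i=K_{i-1}\cup K_i$, we require

$$|K_{i-1}\setminus C_l|\ge2\qquad(0\le i<l\le n).\tag{5}$$

Let $\ell=\lceil6\log_2m\rceil$ and $d=m-4\ell^2$. The $\lfloor d/2\rfloor$-subsets of $[d]$ can be listed as $U_0,\dots,U_n$ so that consecutive sets differ by one exchange. This is the revolving-door order [Nijenhuis and Wilf, 1978]. It gives $n+1\ge2^d/(d+1)$.

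For each $a$, fewer than $m^6$ other indices $b$ have $|U_a\setminus U_b|\le3$. Greedy colouring gives labels $c(a)\in\{0,1\}^\ell$ that differ on all such pairs. Index the remaining $4\ell^2$ coordinates by $[\ell]^2\times\{0,1\}^2$, and set

$$K_a=U_a\cup\{(i,j,c_i(a),c_j(a)):i,j\in[\ell]\}.$$

The added coordinates form a superimposed code in the sense of Kautz and Singleton [1964].

Let $a<b<n$. We check that $K_b\cup K_{b+1}$ misses two elements of $K_a$.

- If $|U_a\setminus U_b|\ge3$, it misses two elements of $U_a$.
- Otherwise $c(a)$ differs from $c(b)$ at some position $i$, and from $c(b+1)$ at some position $j$. If $i\ne j$, the elements of $K_a$ indexed by $(i,j)$ and $(j,i)$ are missed. If $i=j$, all those with first index $i$ are missed.

This proves (5) for $i\ge1$. The case $i=0$ holds because each $C_l$ with $l\ge1$ misses at least $d/2-1$ elements of $[d]$.

**Step 2: the members.** Put

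$$\theta=4M,\qquad \varepsilon=\frac1{2M\theta},\qquad r_*=(1+\varepsilon)^{-n},\qquad B=\frac{m\theta^2}{\varepsilon r_*}.$$

For $1\le i\le n$, level $i$ consists of the vectors

$$B^i\big(\mathbf 1_{K_i}+\theta\,\mathbf 1_{C_i\setminus K_i}+m\theta^2e_j\big),\qquad j\notin C_i .$$

Level $0$ is the single vector $\mathbf 1_{K_0}+\theta\mathbf 1_{[m]\setminus K_0}$. It is positive, so active members have positive commit value.

Fix a fluid path. Let $\tau_i(t)$ be the time spent on level $i$ up to $t$, weighted by $\lambda$. Put $T_i=B^i\tau_i$ and $T_{-1}=0$. At all times,

$$x_j\ge\theta^2T_i\quad(j\notin C_i),\qquad x_j\ge\theta T_i\quad(j\notin K_i).\tag{6}$$

To see this, note that $y\mapsto y^{-q}$ is strictly convex. An active member of level $i$ therefore has its extra term at a smallest coordinate outside $C_i$. Considering the last time each such coordinate is served by level $i$, it has received from that level at most the current minimum outside $C_i$. These at most $m$ coordinates have received $m\theta^2T_i$ in total. This proves the first bound. The second follows from the first and the definition of the level.

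**Step 3: every level takes time.** Let

$$t_i=\sup\{t:\tau_l(t)=0\text{ for all }l\ge i\},\qquad r_i=1-t_i.$$

We claim that $r_n\le r_*$. Suppose instead that $r_n>r_*$, so that every $r_i>r_*$. We show by induction that

$$\tau_i(t_{i+1})\ge\varepsilon r_{i+1}\qquad(0\le i<n).\tag{7}$$

Work at time $t_{i+1}$. By continuity, some member $v$ of a level $l>i$ is active. By (5), $v$ vanishes at some coordinate $j\in K_{i-1}$. Put $X=x_j$. By (4), the commit value of $v$ is at most $MX$.

Level $i$ has contributed at most $\theta T_i$ to $X$, and level $i-1$ exactly $T_{i-1}$. Any lower levels have contributed at most

$$m\theta^2B^{i-2}=\varepsilon r_*B^{i-1}\le T_{i-1},$$

by the induction hypothesis. Higher levels have not been used. Hence

$$T_{i-1}\le X\le\theta T_i+2T_{i-1}.$$

By (6), every coordinate outside $C_i$ is at least $\max(\theta^2T_i,\theta T_{i-1})\ge\theta X/3$. A member of level $i\ge1$ therefore has commit value at least $\min(r_{i+1}B^i,\theta X/3)$. Here $X>0$ by induction, and $\theta/3>M$. Since $v$ is active, we must have $r_{i+1}B^i\le MX$. For $i=0$ the same conclusion holds because $C_0=[m]$.

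Dividing by $B^i$ gives

$$r_{i+1}\le M\theta\tau_i+2M/B\le M\theta\tau_i+r_{i+1}/2,$$

which is (7).

Level $i$ is unused before $t_i$, so (7) implies $r_i\ge(1+\varepsilon)r_{i+1}$. Iterating gives $r_n\le r_*$, contrary to our supposition. This proves the claim.

Every coordinate of $x(1)$ is consequently at most

$$m\theta^2(B^{n-1}+r_*B^n)\le2m\theta^2r_*B^n.$$

The average of level $n$ has all coordinates at least $B^n$. The ratio is thus at most $2m\theta^2(1+\varepsilon)^{-n}$. Since $\theta$ and $1/\varepsilon$ are polynomial in $m$, this is $\exp(-2^{m-O(\log^2m)})$. ∎

### A.6 Proof of Theorem 11

**Safety.** While a member is followed, its commit value is a martingale. At a switch, the current commit value and the balance change by the same amount. Their difference is therefore a martingale. The final balance is non-negative, so the expected final utility is at least the initial commit value. That value is the largest among the members.

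**Ratio of the patient rule.** Normalise $\mathrm{OPT}(V)=1$, with maximiser $x^*$. Write $r=r_m$ and $\beta=u(y)$. If $\beta>r$ there is nothing to prove, so assume $\beta\le r$.

Put $y_j'=\max(y_j,\beta)$ if $p>0$, and $y'=y$ otherwise. Define

$$w_j=\frac{(y_j'/\beta)^p}{m},\qquad J=\Big\{j:w_j\ge\frac1{2m}\Big\}.$$

We claim that

$$\sum_{j\in J}w_j\frac{x_j^*}{y_j'}\ge\frac{c_p}\beta.\tag{8}$$

For $p=0$ this is the arithmetic–geometric mean inequality. For $p\ne0$, the reverse Hölder inequality gives

$$\sum_{J}(y_j')^{p-1}x_j^*\ge\Big(\sum_J(x_j^*)^p\Big)^{1/p}\Big(\sum_J(y_j')^p\Big)^{1-1/p}.$$

For $p>0$ we have $J=[m]$, the first sum on the right equals $m$, and the second is at most $2m\beta^p$. For $p<0$ the first is at most $m$ and the second is at least $m\beta^p/2$. Both cases give (8).

By linearity, (8) also holds with some member $v$ in place of $x^*$. For that member,

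$$\begin{aligned}
\varphi\Big(\frac{u(y+rv)}\beta-1\Big)&=\frac1m\sum_j\Big(\frac{y_j}\beta\Big)^p\varphi\Big(\frac{rv_j}{y_j}\Big)\ \ge\ \sum_Jw_j\,\varphi\Big(\frac{rv_j}{y_j'}\Big)\\
&\ge\frac1{2m}\,\varphi\Big(2mr\sum_Jw_j\frac{v_j}{y_j'}\Big)\ \ge\ \frac{\varphi(2c_pm)}{2m}=5r .
\end{aligned}$$

The first inequality uses the decreasing increments of a concave function. The second uses $2mw_j\ge1$ and the subadditivity of $\varphi$, both through concavity and $\varphi(0)=0$.

Since $\varphi(a)\le a$, the member chosen in step 2 of the plan satisfies $u(y+rv)\ge(1+5r)\beta$. As $r\le1/5$,

$$u\big((1-2r)y+rv\big)\ge(1-2r)(1+5r)\beta>\beta .$$

In a one-state instance, the balance equals the current commit value minus the initial one. From the first switch onwards, every normalised commit value is at least the left side of the last display, up to a rounding error that vanishes as $N\to\infty$. For large $N$ the plan is therefore completed. Its last phase alone gives utility at least $r-o(1)$.

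**No safe rule does better.** Let $d=m-1$ and $\varepsilon=2\varphi(d)/(d-1)$, which is below $1$ for large $m$. Take $v_0=\varepsilon\mathbf 1$ and $v_j=d\,e_j$ in $\mathbb R^d$, for $j\in[d]$. Lift these vectors as in A.2.

Let $\mathcal M$ be the resulting one-state MO-MDP. Let $\mathcal M'$ be the same, except that action $j\ge1$ leads to an absorbing state in which every action pays $\tilde v_j$. The portfolio of constant policies is complete in both.

Until it first plays an action $j\ge1$, a rule receives identical information in the two models. Let $R$ be the fraction of the episode remaining just before that action, with $R=0$ if it never occurs. Its mean $\bar r$ is the same in both models.

Safety in $\mathcal M'$, symmetry among the actions $j\ge1$, and Jensen's inequality give

$$u\big((1-\bar r)\tilde v_0+\bar r\tilde v_1\big)\ge u(\tilde v_0).\tag{9}$$

At $\eta=0$, this is equivalent to

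$$(d-1)\varphi(-\bar r)+\varphi(\bar rd/\varepsilon-\bar r)\ge0.$$

For $\bar r\in[\varepsilon,1]$, the left side is at most

$$-(d-1)\bar r+(\bar r/\varepsilon)\varphi(d)=-(d-1)\bar r/2<0.$$

By compactness, (9) also fails throughout $[\varepsilon,1]$ for all small $\eta$. Hence $\bar r<\varepsilon$, whatever the value of $N$.

In $\mathcal M$, the first $d$ coordinates of the normalised return have mean at most $\varepsilon+R+\eta$. With the concave function $H$ of A.2, the expected utility is therefore at most $H(2\varepsilon)+o(1)$ as $\eta\to0$. The optimum is at least $H(1)-o(1)$.

Choosing $\zeta$ as in A.2 bounds the ratio by $2\varepsilon$ for $p\ne0$, and by $(2\varepsilon)^{1-1/m}$ for $p=0$. Both are $O(\varphi(m)/m)$. Finally, concavity of $\varphi$ gives $r_m=\Theta(\varphi(m)/m)$. ∎
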